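# A Short Proof of Logarithmic Regret for Recommendations to Users with Heterogeneous Tastes, with a Necessary Change of Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online recommendation of $k$ out of $n$ articles to $T$ users with unknown tastes. The main theorem of (Kohli, Salek, and Stoddard 2013) states that their independent bandit algorithm earns at least $(1-\frac1e)OPT-O(kn\lg T)$. We show that this theorem is false, already for three articles and two slots. The algorithm's worst-case approximation ratio is exactly $1/k$. We then give two short, self-contained proofs of the claimed inequality. The first keeps the algorithm and assumes that relevances are independent or negatively dependent. The second changes the algorithm and holds for every distribution of users, with an absolute constant in the error term.

## 1 Introduction

A site with room for only a few articles would like each visitor to find at least one worth reading. When the articles are new, the site has to learn from clicks which ones to show. It can look for the articles that are individually most popular, or for a diverse set in which each article serves readers that the others miss.

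Kohli, Salek, and Stoddard take the first approach. Their independent bandit algorithm (IBA) runs a copy of the multi-armed bandit algorithm UCB1 in each slot. Theorem 1 of their paper asserts that, however tastes are correlated,

$$E[\text{number of satisfied users}]\ \ge\ \Big(1-\frac1e\Big)OPT-O(kn\lg T), \tag{1}$$

where $OPT$ is the expected reward of the best fixed set of $k$ articles.

This theorem cannot be given a simpler proof, because it is false as stated. Suppose that 60% of users like only articles 1 and 2, and the rest like only article 3. Two slots suffice to satisfy everybody. IBA learns to show articles 1 and 2 and satisfies 60% of users, while $1-\frac1e>0.63$. A correct version of (1) must therefore restrict the users or change the algorithm. We work out both options.

### 1.1 Our Contributions

Our first contribution is a tight analysis of IBA. For every $k\ge2$ it can miss the bound (1) by an amount linear in $T$, so (1) fails even if the hidden constant depends on the instance (Theorem 1). IBA always achieves the ratio $1/k$, and it satisfies (1) under negative dependence (Theorem 2).

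Our second contribution is a proof of (1) for all distributions, using a ranked bandit algorithm with a suitable learner in each slot (Theorem 3). The error term is at most $16kn\ln\min\{T,4k+2\}$. It involves no gaps between click probabilities, and it stops growing with $T$. The proof consists of one potential argument and the greedy recursion. It uses no concentration inequality, correlation gap or quoted regret bound.

## 2 Previous Work

It is well known that ranking by popularity can produce redundant sets (Chen and Karger 2006; Radlinski, Kleinberg, and Joachims 2008). Our counterexample is of that familiar kind, although we know of no earlier refutation of (1). Our analysis of IBA adapts the UCB1 argument of (Auer, Cesa-Bianchi, and Fischer 2002) to a changing set of available arms, as in (Kleinberg, Niculescu-Mizil, and Sharma 2010). For independent relevances, (Kveton et al. 2015) prove logarithmic regret for related algorithms.

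The work closest to Theorem 3 is (Radlinski, Kleinberg, and Joachims 2008), together with (Streeter and Golovin 2008). From them we take the ranked bandit scheme and the online form of the greedy recursion of (Nemhauser, Wolsey, and Fisher 1978). With the EXP3 learner, that scheme has error $O(k\sqrt{Tn\lg n})$. Errors of order $\sqrt T$ are also attainable when only the payoff of the whole set is observed (Pasteris et al. 2024; Nikolaou and Terzi 2026).

We borrow three further ideas. Our learner is a variant of log-barrier mirror descent (Foster et al. 2016), with a separate learning rate for each arm as in (Agarwal et al. 2017) and (Wei and Luo 2018). Our random choice of rates is a smooth version of the subsampling in stochastic greedy (Mirzasoleiman et al. 2015), which (Fourati et al. 2024) apply to bandits. Finally, we pay for learning out of slack in the approximation ratio. (Zhou et al. 2025) do this to obtain instance-dependent logarithmic regret for unconstrained submodular maximization, and (Nikolaou and Terzi 2026) use the same slack as we do, between $1-(1-\frac1k)^k$ and $1-\frac1e$. What we add is a combination of these ideas that reaches (1), and a direct analysis of it.

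## 3 Problem Formalization

Let $N=\{1,\dots,n\}$ be the set of articles, let $1\le k\le n$, and let $T\ge2$. A user is a vector $X\in\{0,1\}^n$, where $X_a=1$ means that article $a$ is relevant. The users $X^1,\dots,X^T$ are drawn independently from an unknown distribution $D$. In round $t$ the algorithm chooses a set $S^t$ of at most $k$ articles without seeing $X^t$. It observes a click on each relevant article in $S^t$ and earns $F(S^t,X^t)$, where

$$F(S,X)=1-\prod_{a\in S}(1-X_a).$$

Write $f(S)=E[F(S,X)]$, and let $S^*$ maximize $f$ among sets of size $k$. Define

$$OPT=Tf(S^*),\qquad ALG=E\sum_{t=1}^TF(S^t,X^t)=E\sum_{t=1}^Tf(S^t).$$

The last equality holds because $X^t$ is independent of $S^t$.

Let $p_a=E[X_a]$. For the analysis, number the articles so that $p_1\ge\dots\ge p_n$. Let $\Delta$ be the smallest positive difference between two of the $p_a$, with $\Delta=1$ if they are all equal. The logarithm $\lg$ may be read as natural or binary.

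## 4 The Online Problem

Both algorithms below assign one learner to each slot. We write $s_i^t$ for the article chosen by slot $i$ in round $t$, and $S_i^t=\{s_1^t,\dots,s_i^t\}$. Thus $S_0^t=\emptyset$ and $S_k^t=S^t$.

### 4.1 Independent Bandit Approach

Algorithm 1 is IBA with UCB1. If a slot has shown an article $m\ge1$ times before round $t$, with average reward $\bar x$, it gives that article the *index* $\bar x+\sqrt{2\lg t/m}$. Untried articles have infinite index. Ties are broken arbitrarily.

> **Algorithm 1** Independent Bandit (Kohli, Salek, and Stoddard 2013)
>
> In each round $t$:
> 1. For $i=1,\dots,k$, slot $i$ chooses an article $s_i^t\in N\setminus S_{i-1}^t$ to which it gives the largest index.
> 2. Show $S^t$. Slot $i$ receives reward 1 if $s_i^t$ is clicked, and 0 otherwise.

We first show that IBA learns the most popular articles, whether or not they form a good set. Define the *shortfall* in round $t$ as

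$$\sigma_t=\min\Big\{1,\ \sum_{i=1}^k\max\{0,\,p_i-p_{s_i^t}\}\Big\}.$$

**Lemma 1.** *For every distribution $D$, Algorithm 1 satisfies*

$$E\sum_{t=1}^T\sigma_t\ \le\ B_T:=kn\Big(\frac{8\lg T}{\Delta}+4\Big).$$

*Proof.* Call round $t$ *bad* if some slot has previously shown some article $a$ exactly $m\ge1$ times, with an average reward that differs from $p_a$ by more than $\sqrt{2\lg t/m}$. Each user is independent of the past, so the successive rewards that one slot receives from $a$ are independent Bernoulli variables with mean $p_a$. The average of $m$ such variables deviates from $p_a$ by more than $r$ with probability at most $2e^{-2mr^2}$ (Hoeffding 1963). By a union bound over slots, articles and $m<t$, round $t$ is bad with probability at most $2knt^{-3}$. Bad rounds therefore contribute at most $3kn$ in expectation.

Now consider a round that is not bad. At least one of the articles $1,\dots,i$ is available to slot $i$, and its index is at least $p_i$. Suppose the slot chooses an article $a$ with $\gamma=p_i-p_a>0$, having shown it $m$ times before. Then either $m=0$ or $p_a+2\sqrt{2\lg T/m}\ge p_i$. In both cases $m\le8\lg T/\gamma^2$. Over all such rounds, the pair $(i,a)$ thus contributes at most $\gamma(1+8\lg T/\gamma^2)\le1+8\lg T/\Delta$. Summing over at most $kn$ pairs completes the proof. □

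**Theorem 1.** *For every $k\ge2$ and $q\in(\frac1k,1)$, there is a distribution with $n=2k-1$ such that, for all $T$, we have $OPT=T$ while Algorithm 1 earns*

$$ALG\ \le\ qT+B_T/\Delta\ =\ qT+O(\lg T).$$

*In particular, taking $q<1-\frac1e$ shows that (1) is false for IBA with UCB1.*

*Proof.* With probability $q$, the user likes exactly the articles $1,\dots,k$. Otherwise the user likes a single article, chosen uniformly from $k+1,\dots,2k-1$. The set $\{k,\dots,2k-1\}$ satisfies every user, so $OPT=T$.

The first $k$ articles have click probability $q$, and the others have click probability $\frac{1-q}{k-1}<q$. If $S^t=\{1,\dots,k\}$ then $f(S^t)=q$, and otherwise $\sigma_t\ge\Delta$. Hence $f(S^t)\le q+\sigma_t/\Delta$ in every round. Now sum over $t$ and apply Lemma 1. □

The example in the introduction has $k=2$, $q=3/5$ and $\Delta=1/5$. There,

$$\Big(1-\frac1e\Big)OPT-ALG\ \ge\ 0.03\,T-1200\lg T-120.$$

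The error in the original proof lies in its statement of the correlation gap. Let $f_{\mathcal I}(S)=1-\prod_{a\in S}(1-p_a)$ be the value that $S$ would have if relevances were independent. The bound of (Agrawal et al. 2010) gives $f_{\mathcal I}(S)\ge(1-\frac1e)f(S)$, and hence

$$f_{\mathcal I}(\{1,\dots,k\})\ge\Big(1-\frac1e\Big)f(S^*).$$

The version quoted by Kohli, Salek, and Stoddard has $f$ in place of $f_{\mathcal I}$ on the left, and the example refutes it. The substitution is valid when $f\ge f_{\mathcal I}$, which is a form of negative dependence.

**Theorem 2.** *Algorithm 1 has the following guarantees.*

*(a) For every $D$, $ALG\ge OPT/k-B_T$.*

*(b) If $f(S)\ge f_{\mathcal I}(S)$ for all sets $S$ of size $k$, then $ALG\ge(1-\frac1e)OPT-B_T$.*

*(c) If the coordinates of $X$ are independent, then $ALG\ge OPT-B_T$.*

*Proof.* By Lemma 1, it suffices to show $f(S^t)\ge\alpha f(S^*)-\sigma_t$ for the relevant ratio $\alpha$. Let $P=p_1+\dots+p_k$. The union bound gives $f(S^*)\le\min\{1,P\}\le kp_1$. Since $f(S^t)\ge p_{s_1^t}\ge p_1-\sigma_t$, part (a) follows.

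On $[0,1]^k$, the function $1-\prod_i(1-y_i)$ and its first partial derivatives take values in $[0,1]$. In cases (b) and (c) we therefore have

$$f(S^t)\ \ge\ f_{\mathcal I}(S^t)\ \ge\ f_{\mathcal I}(\{1,\dots,k\})-\sigma_t.$$

In case (c), the first term on the right equals $f(S^*)$. In case (b), it is at least $1-e^{-P}\ge(1-\frac1e)\min\{1,P\}\ge(1-\frac1e)f(S^*)$. □

By Theorem 1, the ratio $1/k$ in part (a) cannot be improved.

### 4.2 Ranked Bandit Approach

We now prove (1) with no assumption on $D$. This section does not depend on the previous one.

The learner for a single slot is given in Algorithm 2. Each article has a fixed weight $w_a$ and a varying denominator $d_a>0$, and is chosen with probability $w_a/d_a$. A success shrinks the denominator of the chosen article. All denominators are then shifted so that the probabilities again sum to 1.

> **Algorithm 2** Weighted Learner
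>
> Given weights $w_a>0$ with sum $W$, set $d_a\leftarrow W$ for all $a$. In each round, choose article $s$ with probability $w_s/d_s$. If the reward is 0, change nothing. If it is 1:
> 1. *Shrink.* Set $d_s\leftarrow d_s\cdot\dfrac{w_s}{1+w_s}$.
> 2. *Shift.* Add to every $d_a$ the same $\lambda>0$, chosen to restore $\sum_aw_a/d_a=1$.

The shift exists and is unique, since after the shrink $\sum_aw_a/(d_a+\lambda)$ exceeds 1 at $\lambda=0$ and decreases continuously and strictly to 0.

**Lemma 2.** *Fix reward vectors $g^1,\dots,g^T\in\{0,1\}^n$, and let $R$ be the total reward of Algorithm 2. For every article $b$ and every $\delta\in(0,1)$,*

$$E[R]\ \ge\ (1-\delta)\frac{w_b}{1+w_b}\sum_tg_b^t-W\ln\frac1\delta.$$

*Proof.* Let $L$ be $W$ plus the sum of all the shifts $\lambda$. We compare both $R$ and the reward of $b$ with $L$.

In round $t$, given the past, $d_b$ is shrunk with probability $g_b^tw_b/d_b$, and it then loses $d_b/(1+w_b)$. Its expected loss is thus $g_b^tw_b/(1+w_b)$. The final value of $d_b$ is positive and equals $L$ minus its total loss, so

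$$E[L]\ \ge\ \frac{w_b}{1+w_b}\sum_tg_b^t. \tag{2}$$

Next consider the potential $\Phi=\sum_aw_a\ln(d_a/W)$, which starts at 0. Each of the $R$ shrinks lowers it by $w_s\ln(1+1/w_s)\le1$. A shift by $\lambda$ that ends at the values $d_a$ raises it by

$$-\sum_aw_a\ln\Big(1-\frac{\lambda}{d_a}\Big)\ \ge\ \lambda\sum_a\frac{w_a}{d_a}=\lambda.$$

At the end every $d_a$ is at most $L$, so

$$L-W-R\ \le\ \Phi\ \le\ W\ln\frac LW\ \le\ \delta L-W+W\ln\frac1\delta.$$

The last step is $\ln x\le x-1$ at $x=\delta L/W$. Hence $R\ge(1-\delta)L-W\ln\frac1\delta$. Take expectations and apply (2). □

Lemma 2 calls for a large weight on a good article and a small total weight. We do not know which articles are good, but the greedy recursion only requires each slot to compete with a *random* member of $S^*$. We therefore draw weights whose mean is bounded by a constant, while the largest of any $k$ of them is typically of order $k$.

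> **Algorithm 3** Ranked Bandit with Random Weights
>
> Each slot runs its own copy of Algorithm 2 with its own randomness. At the start, it draws independent uniform $U_a\in(0,1)$ and sets $w_a=8k\,U_a^{k/2}$. In each round $t$:
> 1. Each slot $i$ chooses $s_i^t\in N$. Show $S^t$, displaying a repeated article only once.
> 2. The first slot whose article is clicked, if there is one, receives reward 1. All other slots receive 0.

**Theorem 3.** *For every distribution $D$, Algorithm 3 satisfies*

$$ALG\ \ge\ \Big(1-\frac1e\Big)OPT-16\,kn\ln\min\{T,\,4k+2\}.$$

*Proof.* If $T<4k+2$, then $OPT\le6k<16kn\ln2$ and the right side is negative. So assume $T\ge4k+2$.

Fix a slot $i$, and condition on all the users and on the randomness of slots $1,\dots,i-1$. No slot affects an earlier one, so this fixes the reward vectors of slot $i$,

$$g_a^t=F(S_{i-1}^t\cup\{a\},X^t)-F(S_{i-1}^t,X^t).$$

A user who is satisfied by $S^*$ but not by $S_{i-1}^t$ has $g_a^t=1$ for some $a\in S^*$. Hence

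$$\sum_{a\in S^*}g_a^t\ \ge\ F(S^*,X^t)-F(S_{i-1}^t,X^t). \tag{3}$$

Let $b$ be the member of $S^*$ to which slot $i$ gives the largest weight. By symmetry, $b$ is uniform on $S^*$ and independent of the value $w_b$. The $k$th power of the maximum of $k$ independent uniform variables is uniform, so $w_b$ is distributed as $8k\sqrt U$ with $U$ uniform. Thus $E[1/w_b]=\frac1{4k}$. Jensen's inequality and a direct integration give, respectively,

$$E\Big[\frac{w_b}{1+w_b}\Big]\ge\frac1{1+E[1/w_b]}=\frac{4k}{4k+1},\qquad E[W]=\frac{8kn}{k/2+1}\le16n.$$

Apply Lemma 2 with $\delta=\frac1{4k+2}$ and average over the weights. With $c=16n\ln(4k+2)$, the conditional expected reward of slot $i$ is at least

$$\frac{4k+1}{4k+2}\cdot\frac{4k}{4k+1}\cdot\frac1k\sum_{a\in S^*}\sum_tg_a^t-c\ =\ \frac2{2k+1}\sum_t\sum_{a\in S^*}g_a^t-c.$$

Now remove the conditioning and let $V_i=E\sum_tF(S_i^t,X^t)$, so that $V_0=0$ and $V_k=ALG$. The expected reward of slot $i$ is $V_i-V_{i-1}$, and by (3) it is at least $\frac2{2k+1}(OPT-V_{i-1})-c$. Equivalently,

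$$OPT-V_i\ \le\ \frac{2k-1}{2k+1}\,(OPT-V_{i-1})+c.$$

Iterating over the $k$ slots gives

$$OPT-ALG\ \le\ \Big(\frac{2k-1}{2k+1}\Big)^kOPT+kc\ \le\ \frac{OPT}e+kc,$$

where the last step is $\ln\frac{1+x}{1-x}\ge2x$ at $x=\frac1{2k}$. □

Algorithm 3 does not need to know $T$, and it uses only the first click. The proof never uses independence between users. It therefore also applies to any sequence of users fixed in advance, with $OPT=\max_{|S|=k}\sum_tF(S,X^t)$.

## 5 Conclusion

The guarantee $(1-\frac1e)OPT-O(kn\lg T)$ is false for the independent bandit algorithm. It holds for that algorithm under negative dependence, with the usual gap-dependent constant of UCB1. For a ranked bandit algorithm with random weights, it holds for all distributions with an absolute constant. These worst-case results do not conflict with the experiments of Kohli, Salek, and Stoddard, in which the most popular articles formed a set nearly as good as the greedy one. We have not tested Algorithm 3 empirically, and we do not know whether its error term $O(kn\ln(4k+2))$ can be reduced.
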